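\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\B{\mathbb{B}}
\def\cF{\mathcal{F}}
\def\fM{\mathfrak{M}}
\def\dA{\,\mathrm{d}A}

\begin{document}

\title{\bf Spectrogram Level Sets via the Mean Value Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The level sets of a Gabor spectrogram can be used to detect and estimate a signal in white noise. The guarantees for this method, due to Ghosh, Lin and Sun, rest on one theorem: on a square of side $2L$, the Gabor transform of real white noise is $O(\sqrt{\log L})$, with a Gaussian tail. Their proof combines a metric entropy computation with Dudley's bound and the Borell--TIS inequality. Shorter arguments are known for complex noise, and they rely on translation invariance and a covering of the square. In this work, we prove the theorem by one application of the mean value property, one Gaussian integral and Markov's inequality. Apart from analyticity, the proof uses only the law of the transform at one point at a time. It gives the theorem at full strength, with the explicit value $K=2/5$ for its unspecified constant. We also give complete derivations of the accompanying theorems on level sets, detection and estimation.
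\end{abstract}

\medskip
\noindent
{\bf Keywords:} Gabor spectrogram, white noise, level sets, Gaussian analytic function, mean value property, signal detection

\section{Introduction}
\label{sec:intro}

The short-time Fourier transform (STFT) describes how the frequency content of a signal changes with time. Its squared modulus is the \textit{spectrogram}. With a Gaussian window the STFT is called the Gabor transform, and its modulus is that of an entire function multiplied by a Gaussian weight \cite{Gr01}. This analytic structure underlies the use of spectrogram zeros in signal processing \cite{Fla15}, and it links the spectrogram of white noise to Gaussian analytic functions \cite{BFC20}.

Ghosh, Lin and Sun \cite{GLS22} proposed to work with the \textit{level sets} of the spectrogram; see also the survey \cite[Section 8.4]{TPBG25}. Their main theorem \cite[Theorem 1]{GLS22} bounds the maximum of the Gabor transform of real white noise over a square. Their four other theorems, which concern a Hermite function observed in noise, are deduced from it. To prove the main theorem, they compute the covariance and the canonical metric of the field, estimate the covering numbers of the square in that metric, and bound Dudley's entropy integral. They then apply the Borell--TIS inequality to the real and imaginary parts. Poinas and Bardenet \cite[Proposition 9]{PB25} use the same splitting and Gaussian concentration to bound the noise along a curve.

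For \textit{complex} white noise, more elementary proofs of bounds of this kind are known, and these are the closest earlier work. Normalise the transform to have variance one. Nazarov, Sodin and Volberg \cite[Lemma 4.1]{NSV07} bound the probability that its modulus exceeds $t$ somewhere in a region of size $L$ by $CL^2e^{-ct^2}$. They prove that the modulus is translation invariant in law, cover the region by discs, majorise the Taylor series on one disc, and apply a tail bound for weighted sums of moduli of Gaussian variables. Escudero, Feldheim, Koliander and Romero \cite[proof of Lemma 3.2]{EFKR24} obtain $CL^2e^{-t^2/8}$ from invariance, a covering, and the local maximal inequality \cite[Lemma 2.4.4]{HKPV}. These arguments can be adapted to the setting of \cite{GLS22}, with two additions. The spectrogram of real noise is not translation invariant, so it must first be compared with that of complex noise. The local estimate must also be tuned, since the theorem requires the rate $e^{-t^2/4}$ to leading order.

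In this work, we give a proof that needs no invariance, covering, local maximal inequality or passage to complex noise, and none of the general theory of Gaussian suprema. The idea is to \textit{exponentiate before averaging}. The exponential of an entire function is entire, so the mean value property bounds the exponential of the spectrogram at any point by an integral of a similar exponential over a nearby disc. Enlarging the domain of integration gives a single bound for the whole square. Its expectation involves only one-point distributions.

The ingredients are classical. We recentre the entire function by the Bargmann--Fock shift, as in the usual proof of the sub-mean value inequality in Fock space \cite[Chapter 2]{Zhu12}. Bounding the exponential of a maximum by the integral of an exponential is the method of Salem and Zygmund \cite{SZ54} for random trigonometric polynomials, where it rests on Bernstein's inequality; see also \cite{Kah85}. Convexity is used to handle dependent Gaussian variables as in \cite[Lemma 2.1]{NSV07}, and Cauchy's formula is combined with an exponential moment in \cite[Lemma 2.4.4]{HKPV}. Our contribution is the direct global argument and the explicit constants that come with it.

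Section \ref{sec:STFT-WN} fixes the notation. Sections \ref{sec:spec-WN} and \ref{sec:signal} state the five theorems, numbered as in \cite{GLS22}, and Section \ref{sec:proofs} proves them. The proof of the main theorem occupies Sections \ref{sec:proof-mean} and \ref{sec:proof-main}. No result of \cite{GLS22} is used.

\section{The Gabor transform and white noise}
\label{sec:STFT-WN}

\subsection{The Gabor transform}

We identify $(u,v)\in\R^2$ with $z=u+iv$, write $\mathrm{d}A$ for the area measure, and set
\[
\B_L:=\{u+iv:\ \max\{|u|,|v|\}\le L\},\qquad e_k(z):=\frac{\pi^{k/2}z^k}{\sqrt{k!}}.
\]
With the window $g(t)=2^{1/4}e^{-\pi t^2}$, the Gabor transform of $y\in L^2(\R)$ is
\[
V_gy(z):=\int_\R y(t)\,g(t-u)\,e^{-2\pi ivt}\,\mathrm{d}t .
\]
The Hermite functions $\{h_k\}_{k\ge0}$ form a real orthonormal basis of $L^2(\R)$, and by \cite[Section 3.4]{Gr01} they satisfy $V_gh_k(z)=e^{-i\pi uv-\pi|z|^2/2}e_k(\bar z)$. Hence
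\begin{equation}\label{eq:profile}
|V_gh_k(z)|=\varphi_k(\pi|z|^2),\qquad \varphi_k(x):=\sqrt{x^ke^{-x}/k!}.
\end{equation}
The logarithmic derivative of $\varphi_k$ is $(k/x-1)/2$. So $\varphi_k$ increases strictly on $[0,k]$ and decreases strictly on $[k,\infty)$, and its maximum is
\[
m_k:=\varphi_k(k)=\prod_{t=1}^k\sqrt{k/(et)}.
\]

\subsection{Real Gaussian white noise}
\label{sec:WN}

Let $\xi$ be real Gaussian white noise, so that the coefficients $\xi_k:=\langle\xi,h_k\rangle$ are independent real standard Gaussian variables. Following \cite{BFC20,GLS22}, we take its Gabor transform to be
\begin{equation}\label{eq:noise}
V_g\xi(z)=\cF[\xi](z):=\sqrt{\pi}\,e^{i\pi uv-\pi|z|^2/2}f_\xi(z),\qquad f_\xi(z):=\sum_{k=0}^\infty\xi_ke_k(z).
\end{equation}
For every $R>0$ we have $\E\sum_k|\xi_k|e_k(R)\le\sum_ke_k(R)<\infty$, so $f_\xi$ is almost surely entire.

\begin{remark}
We keep the factor $\sqrt\pi$ so that our statements match those of \cite{GLS22}. Pairing $\xi$ directly with the shifted and modulated window gives \eqref{eq:noise} without this factor. That only makes the noise smaller, and all the theorems below hold under either convention.
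\end{remark}

\section{The maximum of the white noise spectrogram}
\label{sec:spec-WN}

\subsection{A mean value inequality}

The only analytic input is the following deterministic fact, proved in Section \ref{sec:proof-mean}.

\begin{proposition}\label{prop:mean}
Let $f$ be entire, let $S(z)=e^{-\pi|z|^2}|f(z)|^2$, and let $D$ be the disc of area $a>0$ centred at the origin. Then for all $c>0$ and $z\in\C$,
\[
e^{cS(z)}\le\frac1a\int_{z+D}\exp\big(c\,e^aS(w)\big)\dA(w).
\]
\end{proposition}

\subsection{The main theorem}

Write $N_L:=\sup_{z\in\B_L}|\cF[\xi](z)|$. Throughout the paper, $K$ is $2/5$ or any larger constant, and
\[
\rho(\tau):=\sqrt2\,(14K+\tau)\sqrt{\log L}.
\]

\begin{theorem}\label{thm:main}
For every $L>0$,
\begin{equation}\label{eq:moment}
\E\exp\left(\frac{N_L^2}{4\pi}\right)\le5(2L+1)^2 .
\end{equation}
Consequently, for all $L\ge\pi$ and $\tau>0$,
\begin{equation}\label{eq:tail}
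\P\left[\sup_{z\in\B_L}|\cF[\xi](z)|\le\sqrt2\,(14K+\tau)\sqrt{\log L}\right]\ge1-4\exp\left(-\frac{\tau^2}{2\pi}\log L\right).
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof-main}. Inequality \eqref{eq:tail} is \cite[Theorem 1]{GLS22}.

\begin{remark}
In \cite{GLS22}, $K$ is a universal constant in Dudley's inequality, which bounds the expected supremum of a Gaussian process by $K$ times its entropy integral. For the two-point process $\{0,\xi_0\}$, the expected supremum is $(2\pi)^{-1/2}$ and the entropy integral is $\sqrt{\log2}$. Any such constant is therefore at least $(2\pi\log2)^{-1/2}>2/5$, so our statements include the value intended there.
\end{remark}

\subsection{Level sets of a Hermite function in noise}

For $y=\lambda h_k+\xi$ with $\lambda\in\R$, we have $V_gy=\lambda V_gh_k+\cF[\xi]$. The level set of $y$ at height $\theta$ is
\[
\Lambda(\theta):=\{z\in\B_L:\ |V_gy(z)|\ge\theta\}.
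\]
The next theorem, proved in Section \ref{sec:proof-level}, confines a suitable level set to the region where the signal is large.

\begin{theorem}\label{thm:level}
Let $y=\lambda h_k+\xi$, $L\ge\max\{\sqrt{k/\pi},\pi\}$ and $\tau>0$. Suppose that $|\lambda|\ge5\rho(\tau)/m_k$, and put $\alpha:=\rho(\tau)/(|\lambda|m_k)\in(0,\frac15]$. Then, with probability at least $1-4\exp(-\frac{\tau^2}{2\pi}\log L)$,
\[
\emptyset\ne\Lambda\big(3\rho(\tau)\big)\subseteq\{z\in\C:\ |V_gh_k(z)|/m_k>\alpha\}.
\]
\end{theorem}

\section{Signal analysis via level sets}
\label{sec:signal}

\subsection{The model}

The model, test and estimators in this section are those of \cite{GLS22}. Fix an integer $k_0\ge1$, and assume throughout that $L\ge\max\{\sqrt{k_0/\pi},\pi\}$. Under $\P^0$ the observation is $y=\xi$. Under $\P_k$, for $1\le k\le k_0$, it is $y=\lambda h_k+\xi$. Put $\fM(k_0):=\min_{1\le k\le k_0}m_k$.

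\subsection{Signal detection}

The test $\psi_\theta$ equals $1$, reporting a signal, if $\Lambda(\theta)\neq\emptyset$, and equals $0$ otherwise. The following bound on its errors is proved in Section \ref{sec:proof-test}.

\begin{theorem}\label{thm:test}
Let $0<\delta<1$ and $\theta(\delta):=3\sqrt2\,\big(14K\sqrt{\log L}+\sqrt{2\pi\log(4/\delta)}\big)$. If $|\lambda|\ge\frac53\,\theta(\delta)/\fM(k_0)$, then
\[
\P^0[\psi_{\theta(\delta)}=1]\le\delta\qquad\text{and}\qquad\max_{1\le k\le k_0}\P_k[\psi_{\theta(\delta)}=0]\le\delta .
\]
\end{theorem}

\subsection{Signal estimation}

Let $\hat\theta:=\max\{\theta:\psi_\theta=1\}=\max_{\B_L}|V_gy|$. Let $\hat k$ be the integer nearest to $\min\{\pi|z|^2:z\in\Lambda(\hat\theta)\}$, and let $\hat\lambda:=\hat\theta/m_{\hat k}$. For $k\ge1$, put $r_k:=1/(4k+2)$ and
\begin{equation}\label{eq:beta}
\beta(k):=\max_{r=\pm r_k}\frac{(1+r)^k}{e^{k(r+r^2/2)}}=\max_{r=\pm r_k}\frac{\varphi_k\big(k(1+r)^2\big)}{m_k}<1 .
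\end{equation}
Finally, set
\[
C(k_0):=1+\frac{2}{5\big(1-\max_{1\le k\le k_0}\beta(k)\big)}.
\]
The two estimation theorems are proved in Sections \ref{sec:proof-mode} and \ref{sec:proof-strength}.

\begin{theorem}\label{thm:mode}
If $\tau>0$ and $|\lambda|\ge5C(k_0)\rho(\tau)/\fM(k_0)$, then
\[
\min_{1\le k\le k_0}\P_k[\hat k=k]\ge1-4\exp\left(-\frac{\tau^2}{2\pi}\log L\right).
\]
\end{theorem}

\begin{theorem}\label{thm:strength}
If $0<\delta\le1$, $\log L>(14K/\delta)^2$ and $|\lambda|\ge5\sqrt2\,C(k_0)\fM(k_0)^{-1}\log L$, then
\[
\min_{1\le k\le k_0}\P_k\left[\bigg|\frac{\hat\lambda}{|\lambda|}-1\bigg|\le\delta\right]\ge1-4\exp\left(-\frac{\delta^2\log^2L}{2\pi}\Big(1-\frac{14K}{\delta\sqrt{\log L}}\Big)^2\right).
\]
\end{theorem}

\section{Proofs of main results}
\label{sec:proofs}

The first two subsections prove the main theorem. The other four are deterministic arguments on the event $\{N_L\le\rho(\tau)\}$, and are condensed versions of the deductions in \cite{GLS22}.

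\subsection{Proof of Proposition \ref{prop:mean}}
\label{sec:proof-mean}

\begin{proof}
Fix $z$. Multiplying $f$ by a constant of modulus one, we may assume that $f(z)\ge0$. The function
\[
H(w):=f(z+w)^2\,e^{-\pi|z|^2-2\pi\bar zw}
\]
is entire, with $H(0)=S(z)$ and $|H(w)|=e^{\pi|w|^2}S(z+w)$. Since $\pi|w|^2\le a$ on $D$, the mean value property of the entire function $e^{cH}$ gives
\[
e^{cS(z)}=\left|\frac1a\int_De^{cH(w)}\dA(w)\right|\le\frac1a\int_D\exp\big(c\,e^aS(z+w)\big)\dA(w).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}

\begin{proof}
Apply Proposition \ref{prop:mean} with $f=f_\xi$, $c=\frac14$ and $a=\frac12$, so that $S=|\cF[\xi]|^2/\pi$. The disc $D$ has radius less than $\frac12$, so $z+D\subset\B_{L+1/2}$ for every $z\in\B_L$. Therefore, almost surely,
\begin{equation}\label{eq:key}
\exp\left(\frac{N_L^2}{4\pi}\right)\le2\int_{\B_{L+1/2}}e^{bS(w)}\dA(w),\qquad b:=\frac{\sqrt e}{4}<0.42 .
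\end{equation}

For fixed $w$, the real and imaginary parts of $e^{-\pi|w|^2/2}f_\xi(w)$ are centred Gaussian variables. Their variances $p,q$ satisfy $p+q=e^{-\pi|w|^2}\sum_k|e_k(w)|^2=1$. Thus $S(w)=pX^2+qY^2$, where $X$ and $Y$ are standard Gaussian variables, possibly dependent. By convexity,
\[
\E e^{bS(w)}\le p\,\E e^{bX^2}+q\,\E e^{bY^2}=(1-2b)^{-1/2}<\frac52 .
\]
The square $\B_{L+1/2}$ has area $(2L+1)^2$, so \eqref{eq:key} and Tonelli's theorem give \eqref{eq:moment}.

For $L\ge3$ we have $5(2L+1)^2\le4L^4$. Also $(14K+\tau)^2\ge8\pi+\tau^2$, because $14K\ge5.6$. By Markov's inequality,
\[
\P[N_L>\rho(\tau)]\le4L^4e^{-\rho(\tau)^2/(4\pi)}=4L^{4-(14K+\tau)^2/(2\pi)}\le4L^{-\tau^2/(2\pi)},
\]
which is \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:level}}
\label{sec:proof-level}

\begin{proof}
Write $\rho=\rho(\tau)$. By Theorem \ref{thm:main}, it suffices to work on the event $\{N_L\le\rho\}$. The square $\B_L$ contains the circle $\pi|z|^2=k$, on which $|V_gh_k|$ attains its maximum $m_k$. So, for any $\lambda$, the triangle inequality gives
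\begin{equation}\label{eq:close}
\max_{z\in\B_L}\Big||V_gy(z)|-|\lambda||V_gh_k(z)|\Big|\le\rho,\qquad\Big|\max_{\B_L}|V_gy|-|\lambda|m_k\Big|\le\rho .
\end{equation}
Since $|\lambda|m_k\ge5\rho$, the second inequality shows that $\Lambda(3\rho)\ne\emptyset$. For $z\in\Lambda(3\rho)$, the first gives $|\lambda||V_gh_k(z)|\ge2\rho$, that is, $|V_gh_k(z)|/m_k\ge2\alpha>\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}
\label{sec:proof-test}

\begin{proof}
Take $\tau=\sqrt{2\pi\log(4/\delta)/\log L}$. Then $\theta(\delta)=3\rho(\tau)$ and $4L^{-\tau^2/(2\pi)}=\delta$. Under $\P^0$, the test reports a signal only if $N_L\ge3\rho(\tau)$, and this has probability at most $\delta$ by Theorem \ref{thm:main}. Under $\P_k$ we have $|\lambda|m_k\ge5\rho(\tau)$, so by Theorem \ref{thm:level} the set $\Lambda(\theta(\delta))$ is empty with probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mode}}
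\label{sec:proof-mode}

\begin{proof}
Write $\rho=\rho(\tau)$. By Theorem \ref{thm:main}, it suffices to show that $\hat k=k$ on the event $\{N_L\le\rho\}$. Let $z\in\Lambda(\hat\theta)$. By \eqref{eq:profile} and \eqref{eq:close}, we have $|\lambda|\varphi_k(\pi|z|^2)\ge\hat\theta-\rho\ge|\lambda|m_k-2\rho$. Hence
\[
\frac{\varphi_k(\pi|z|^2)}{m_k}\ge1-\frac{2}{5C(k_0)}>\beta(k).
\]
By \eqref{eq:beta} and the monotonicity of $\varphi_k$ on each side of $k$, the number $\pi|z|^2$ lies between $k(1-r_k)^2$ and $k(1+r_k)^2$. Therefore
\[
\big|\pi|z|^2-k\big|\le(2k+kr_k)r_k<(2k+1)r_k=\tfrac12 .
\]
This holds for every $z\in\Lambda(\hat\theta)$, so $\hat k=k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strength}}
\label{sec:proof-strength}

\begin{proof}
Take $\tau=\delta\sqrt{\log L}-14K>0$, so that $\rho=\rho(\tau)=\sqrt2\,\delta\log L$. By Theorem \ref{thm:main}, the event $\{N_L\le\rho\}$ has at least the stated probability. The hypothesis on $\lambda$ reads $|\lambda|\fM(k_0)\ge5C(k_0)\rho/\delta$. Since $\delta\le1$, Section \ref{sec:proof-mode} shows that $\hat k=k$ on this event. Then \eqref{eq:close} gives
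\[
\bigg|\frac{\hat\lambda}{|\lambda|}-1\bigg|=\frac{\big|\hat\theta-|\lambda|m_k\big|}{|\lambda|m_k}\le\frac{\rho}{|\lambda|m_k}\le\frac{\delta}{5C(k_0)}\le\delta .\qedhere
\]
\end{proof}

\section{Conclusion and future work}

The bound of Ghosh, Lin and Sun on the white noise spectrogram follows from the pathwise inequality \eqref{eq:key} and a one-point Gaussian integral. Since $K=2/5$ is admissible, the threshold of their test becomes an explicit function of $L$ and $\delta$. We chose the constants for ease of checking. With a smaller disc, the same proof gives $\E\exp(cN_L^2/\pi)=O_c(L^2)$ for $L\ge1$ and every $0<c<\frac12$. This range cannot be enlarged, because $N_L^2/\pi\ge\xi_0^2$. The argument depends on the analyticity supplied by the Gaussian window, and it would be useful to have an equally short substitute for Proposition \ref{prop:mean} for other windows.

\end{document}
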